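# When Are Estimates of Entropy, Mutual Information, and Conditional Information Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paninski (2003) gave a central limit theorem for the plug-in, Miller–Madow, and jackknife entropy estimators with $N$ samples, $m=o(\sqrt N)$ bins, and a coding variance that is not too small. We study the same estimators for any number of bins, any distribution, and any linear combination of $K$ discretized entropies, such as mutual or conditional mutual information. The data are i.i.d., the bins are chosen in advance, and the coefficients have absolute sum at most one. Let $V$ be the variance of $N$ times the estimate.

First, the estimate, standardized by its own mean and variance, is within $C\log N/\sqrt V$ of the normal law. The constant is universal, and the order cannot be improved. Second, if $K$ is fixed and $V\to\infty$, the standardized estimate is asymptotically normal if and only if an explicit Lindeberg condition holds. The key fact is that, however the entropies cancel, the first $K+3$ terms of an orthogonal expansion determine $V+1$ up to a factor depending only on $K$. Finally, for finitely many bins we bound the error made by centering at the true value instead of the mean.

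## 1 Introduction

An information-theoretic analysis rarely stops at one entropy. Mutual information is a signed sum of three entropies, and conditional mutual information is a signed sum of four. Measures of synergy and redundancy involve more. In practice each entropy is estimated from a histogram, and the estimates are combined. What is the sampling distribution of the result?

Theorem 2 of Paninski (2003) answers this for one entropy, when the number of bins is small compared with $\sqrt N$ and the estimator is essentially linear in the data. Two difficulties lie beyond that range. With many bins, the nonlinear part of the estimator may carry most of the variance. With several entropies, the leading fluctuations may cancel. For example, the linear terms of mutual information cancel at independence, and in larger combinations the cancellation can reach higher orders. A limit theorem for each entropy on its own scale says nothing about what remains.

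We handle both difficulties with no assumption on the distribution or on the number of bins. Section 2 fixes notation, and section 3 reviews earlier work. Section 4 contains the main results, a Berry–Esseen bound and a necessary and sufficient condition for normality when the variance diverges. Section 5 gives the variance theorem behind the latter. Section 6 returns to Paninski's centering at the true value, and sections 7 and 8 discuss what remains open. Appendix A develops the tools, and appendix B proves the theorems.

## 2 The Setup: Linear Information Functionals

Let $X_1,\dots,X_N$, $N\ge4$, be i.i.d. with law $P$ on any measurable space. Let $\mathcal P_1,\dots,\mathcal P_K$ be finite or countable measurable partitions that do not depend on the data. Cells of probability zero are discarded. The law, the partitions, and the coefficients below may all change with $N$. We consider

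$$J=\sum_{k=1}^Kc_kH(\mathcal P_k),\qquad \hat J=\sum_{k=1}^Kc_k\hat H(\mathcal P_k),\qquad \sum_k|c_k|\le1 .$$

The last condition only fixes the scale; mutual information, for instance, enters as $I/3$.

A sum over $A$ runs over the cells of all $K$ partitions, with $c_A=c_k$ for $A\in\mathcal P_k$. Thus $\sum_A|c_A|1_A(x)\le1$ for every $x$. Write $n_A$ for the number of samples in $A$, $p_A=P(A)$, and $\lambda_A=Np_A$.

The plug-in (MLE), Miller–Madow (MM), and jackknife (JK) estimators all have the form

$$N\hat H(\mathcal P)=f(N)-\sum_{A\in\mathcal P}f(n_A).$$

Here $f(0)=0$ and, for $j\ge1$,

$$f_{MLE}(j)=j\log j,\qquad f_{MM}(j)=j\log j-\tfrac12,\qquad f_{JK}(j)=j\,[\,j\log j-(j-1)\log(j-1)]-j .$$

Any one of the three is used for all $K$ partitions. Put

$$F=N(\hat J-E\hat J),\qquad V=\operatorname{Var}F,\qquad W=F/\sqrt V,$$

where $V>0$ is assumed whenever we divide by it. Let $d(W)=\sup_x|P(W\le x)-\Phi(x)|$.

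Let $F=\sum_{r=1}^NF_r$ be the Hoeffding decomposition of $F$ into orthogonal terms of order $r$, and set $v_r=EF_r^2$. With $\Delta$ the forward difference, the linear term is $F_1=\sum_i\xi(X_i)$, where

$$\xi(x)=-\sum_Ac_A\,\ell(p_A)\,(1_A(x)-p_A),\qquad \ell(p)=E\,\Delta f(\mathrm{Bin}(N-1,p)).$$

For large $\lambda_A$, $\ell(p_A)$ is close to $1+\log\lambda_A$. So $\xi$ is a smoothed version of the usual information density.

Constants $C,c>0$ are universal unless a dependence is indicated.

## 3 Previous Work

**3.1 The linear regime.** Basharin (1959) treated a fixed finite alphabet. Paninski (2003) states that $\sqrt N(\hat H-H)/\sigma$ is asymptotically standard normal if $m=o(\sqrt N)$ and $\liminf N^{1-\alpha}\sigma^2>0$ for some $\alpha>0$. Here $\sigma^2=\operatorname{Var}\log p(X_1)$ is the coding variance. When $\sigma\to0$, the first condition needs strengthening, and $m=o(\sigma\sqrt N)$ suffices (section 6).

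Zhang and Zhang (2012) and Chen et al. (2018) extended the theorem to fixed countable alphabets with light tails. Yu and Miao (2024, 2026) added Berry–Esseen bounds. For example, their plug-in rate is $N^{-\delta/2}$ for a fixed nonuniform law with sufficiently little mass beyond its first $N^{1/2-\delta}$ letters. In all of these results the nonlinear term is negligible.

**3.2 Sparse multinomials.** Morris (1975), Quine and Robinson (1984), and Mirakhmedov (2007) give normal approximations for sums $\sum_if_i(n_i)$ over one partition. These allow many bins but require each bin's contribution to be negligible. Koehler (1986) proved asymptotic normality of likelihood ratio statistics for log-linear models in sparse tables, under regularity conditions on the cells and margins. For a decomposable model that statistic is a multiple of $N\hat J_{MLE}$, so our results apply to it under the null and under every alternative. We know of no earlier theorem that covers arbitrary joint distributions, even for mutual information.

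**3.3 Other estimators.** Valiant and Valiant (2011), Jiao et al. (2015), and Wu and Yang (2016) determined the minimax rate of entropy estimation, using estimators with smaller bias. That question is separate from the distributional one studied here.

**3.4 Methods.** We use the exchangeable-pair bound of Zhang (2022), which builds on Shao and Zhang (2019) and Chatterjee (2007). Controlling such bounds by second differences is the idea behind second-order Poincaré inequalities (Chatterjee, 2008; Last, Peccati, & Schulte, 2016). The extrapolation of exponential sums in Lemma 2 is in the tradition of Turán (1984).

## 4 All $N$ and $m$: Normal Approximation

All results are in the setting of section 2 and hold for each of the three estimators.

**Theorem 1 (Berry–Esseen).** *For every $P$, $N$, $K$, and choice of partitions,*

$$d(W)\le C\,\frac{\log N}{\sqrt V}.$$

*The order is attained. For large $N$ and each $\mu\in[1,\sqrt N]$, there is a two-bin entropy problem with $V\asymp\mu\log^2N$ and $d(W)\ge c\log N/\sqrt V$.*

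So any such estimate is nearly gaussian once its standard deviation is much larger than $(\log N)/N$. That scale is the largest possible effect of one sample. The logarithm comes only from the linear term, and the next theorem isolates it.

**Theorem 2 (Lindeberg–Feller).** *(a) With a constant depending only on $K$,*

$$d(W)\le C_K\left(\frac{(NE\xi^4)^{1/2}}V+\frac1{\sqrt V}\right).$$

*(b) Along any sequence of problems with $K$ fixed and $V\to\infty$, $W$ is asymptotically standard normal if and only if*

$$\frac NV\,E\big[\xi^2;\ |\xi|>\epsilon\sqrt V\big]\to0\quad\text{for every }\epsilon>0. \tag{4.1}$$

The nonlinear part of $\hat J$ may carry all of the variance, yet it needs no condition of its own. The assumption $V\to\infty$ cannot be omitted: for a fixed uniform law, $\xi=0$, but $2N(H-\hat H_{MLE})$ has a chi-squared limit.

Since the coefficients are arbitrary, we also obtain a theorem for the whole vector of entropies.

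**Corollary 1.** *Fix $K$. Let $\mathbf F$ be the centered vector $(N\hat H(\mathcal P_k))_{k\le K}$, with covariance matrix $\Sigma$ and linear term $\sum_i\boldsymbol\xi(X_i)$. Suppose the smallest eigenvalue of $\Sigma$ tends to infinity. Then $\Sigma^{-1/2}\mathbf F$ is asymptotically standard normal in $\mathbb R^K$ if and only if*

$$NE\big[|\Sigma^{-1/2}\boldsymbol\xi|^2;\ |\Sigma^{-1/2}\boldsymbol\xi|>\epsilon\big]\to0\quad\text{for every }\epsilon>0.$$

The eigenvalues may grow at very different rates. The corollary therefore resolves the directions in which the entropies nearly cancel.

## 5 The Variance: Consequences of Bounded Cancellation

To apply these theorems we need the size of $V$. We have $v_1=NE\xi^2$ exactly. For the remaining terms, define $g_r(\lambda)=E\,\Delta^rf(\mathrm{Poi}(\lambda))$ and

$$u_r=\frac1{r!}\sum_{A,B}c_Ac_B\,g_r(\lambda_A)\,g_r(\lambda_B)\,\big(NP(A\cap B)\big)^r,\qquad M=\sum_{r=2}^{K+3}u_r .$$

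Each $u_r$ is a squared norm, and hence nonnegative.

**Theorem 3 (Variance).** *With a constant depending only on $K$,*

$$\frac M{C_K}-C_K\ \le\ V-v_1\ \le\ \sum_{r\ge2}r^2v_r\ \le\ C_K(M+1).$$

*In particular, $V+1\asymp_K NE\xi^2+M+1$ and $\sum_rr^2v_r\le C_K(V+1)$.*

For one entropy, the variance sits in low orders bin by bin. That argument fails for a signed sum, where the low orders may cancel and leave only high ones. Theorem 3 says that $K$ entropies cannot cancel in this way. The underlying reason is that a nonzero sum of $K$ real exponentials changes sign at most $K-1$ times.

## 6 Centering at the True Value

Suppose each partition has at most $m$ cells. Let $\sigma^2$ be the variance of $\sum_Ac_A1_A(X_1)\log p_A$. Put $\beta=m$ for the MLE, and

$$\beta=\sum_A\frac{|c_A|}{1+\lambda_A}\le m$$

for MM and JK.

**Theorem 4.** *We have $N|E\hat J-J|\le C\beta$ and $|\sqrt V-\sigma\sqrt N|\le C\sqrt m$. Consequently,*

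$$d\Big(\frac{N(\hat J-J)}{\sqrt V}\Big)\le C\,\frac{\log N+\beta}{\sqrt V},$$

*and, if $\sigma>0$,*

$$d\Big(\frac{\sqrt N(\hat J-J)}\sigma\Big)\le C\,\frac{\log N+\sqrt m+\beta}{\sigma\sqrt N}.$$

The last bound gives Paninski's conclusion, with a rate and for every $J$, whenever $m+\log N=o(\sigma\sqrt N)$.

The conditions printed in his theorem are not quite enough. Take $m=2\lfloor N^{0.4}\rfloor$ bins, and give half of them each of the probabilities $(1\pm N^{-0.4})/m$. Then $N\sigma^2\sim N^{0.2}$, so those conditions hold. But $g_2(\lambda)\sim1/\lambda$, so Theorem 3 gives $V\ge cN^{0.4}$. By Theorem 1, $\sqrt N(\hat H-H)/\sigma$ is not even tight.

When no bin is very light, the corrected estimators go well past $\sqrt N$ bins.

**Corollary 2.** *Fix $K$, the coefficients with $c_1\ne0$, and $c_0>0$. Let $\mathcal P_1$ have $m$ cells, each of probability at least $c_0/m$, where $m\to\infty$ and $m=o(N)$. Let the other partitions be coarsenings of $\mathcal P_1$ with $o(m)$ cells. Then $W$ is asymptotically standard normal. For MM and JK, so is $N(\hat J-J)/\sqrt V$, provided either*

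- *$m=o(N^{2/3})$, with no condition on $\sigma$; or*
- *$m=o(N^{3/4})$ and $\liminf\sigma>0$.*

Subject to the lower bound on the cell probabilities, this covers $I(S;T)$ and $I(S;T\mid U)$ when the alphabets of $S$ and $T$ both grow. It applies at, near, and far from independence.

## 7 Directions for Future Work

We have not classified the limit laws when $V$ stays bounded, and we have not optimized $C_K$ or the order $K+3$. Nor do we give an estimator of $V$, which would be needed to turn Corollary 2 into confidence intervals. Data-dependent partitions and dependent samples are also outside our results.

## 8 Conclusions

- For i.i.d. data and bins chosen in advance, every linear information estimate considered here is nearly gaussian about its mean once $V\gg\log^2N$. Sparsity and cancellation do not matter.
- For fixed $K$ and diverging $V$, the only obstacle to normality is a failure of Lindeberg's condition for the linear term.
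- None of this removes the bias. When $W$ is asymptotically standard normal, $N(\hat J-J)/\sqrt V$ has the same limit only if $N(E\hat J-J)=o(\sqrt V)$. Paninski's warning about error bars therefore stands.

## Appendix A: Additional Results

### A.1 Elementary Facts

Expanding $\log(1-1/j)$ gives $f_{JK}=f_{MM}-e$, where $e(0)=0$ and, for $j\ge1$,

$$e(j)=\sum_{r\ge2}\frac{j^{1-r}}{r(r+1)}\le\frac1{2j}.$$

Hence, for all three estimators and $r\ge2$,

$$\begin{gathered}\Delta f(j)=1+\log(j+1)+O\big(\tfrac1{j+1}\big),\qquad \Delta^2f(j)=\tfrac1{j+1}+O\big(\tfrac1{(j+1)^2}\big),\\ |\Delta^rf(j)|\le C_r(j+1)^{1-r}.\end{gathered}\tag{A.1}$$

In particular, $|\xi|\le C\log N$.

Let $n$ be Poisson, or a sum of independent Bernoulli variables, with mean $\mu$. Then $Et^n\le e^{-\mu(1-t)}$ on $[0,1]$. Integrating against $(1-t)^{q-1}$ gives, for integers $q\ge1$,

$$E(n+1)^{-q}\le C_q(1+\mu)^{-q}. \tag{A.2}$$

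For $n\sim\mathrm{Bin}(N-1,p)$ and $\lambda=Np$, we have $E(n+1)^{-1}\le1/\lambda$. Jensen's inequality then gives $\log\lambda\le E\log(n+1)\le\log(1+\lambda)$. Therefore

$$|\ell(p)-1-\log\lambda|\le C\lambda^{-1/2}. \tag{A.3}$$

For a function $Z$ of i.i.d. variables with Hoeffding components $Z_r$, put

$$\|Z\|_{(q)}^2=\sum_{r\ge0}(1+r)^qEZ_r^2 .$$

Let $\delta_kZ$ be the change in $Z$ when $X_k$ is replaced by an independent copy $X_k'$. Given $(X_k,X_k')$, it is a function of the other variables, and its component of order $r-1$ is $\delta_kZ_r$. Thus

$$\sum_kE\|\delta_kZ\|_{(q)}^2=2\sum_{r\ge1}r^{q+1}EZ_r^2. \tag{A.4}$$

The case $q=0$ contains the Efron–Stein inequality.

Let $n_A^{jk}$ be the count in $A$ without $X_j$ and $X_k$. Then

$$\delta_j\delta_kF=-\sum_Ac_A\,\Delta^2f(n_A^{jk})\,\big(1_A(X_j')-1_A(X_j)\big)\big(1_A(X_k')-1_A(X_k)\big). \tag{A.5}$$

Define $\kappa(x,z)=\sum_Ac_A\Delta^2f(n_A^{12})1_A(x)1_A(z)$. Centering in $x$ and $z$ is an orthogonal projection, so

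$$\sum_rr(r-1)v_r=\frac{N(N-1)}4E(\delta_1\delta_2F)^2\le N^2E\kappa(X_1,X_2)^2. \tag{A.6}$$

Let $\kappa_{\mathcal A}$ be the part of $\kappa$ that comes from a family $\mathcal A$ of cells. Cauchy–Schwarz, (A.1), and (A.2) give

$$N^2E\kappa_{\mathcal A}(X_1,X_2)^2\le C\sum_{A\in\mathcal A}|c_A|. \tag{A.7}$$

The same bound holds when the counts are Poisson with means $\lambda_A$.

### A.2 A Weighted Inequality

**Lemma 1.** *Let $Z$ be a bounded function of $n\ge q$ i.i.d. variables with law $P$, where $q\in\{1,2\}$. Let $b$ be the number of them in a set $A$, and let $Y=nP(A)/(b+1)$. Then*

$$E[(1+Y)^qZ^2]\le C\|Z\|_{(q)}^2 .$$

*Proof.* Let $b_k$ be the count without $X_k$, and let $Y_k=nP(A)/(b_k+1)$. Since $Y\le1+(n-b)P(A)/(b+1)$,

$$E[Y^qZ^2]\le E[Y^{q-1}Z^2]+\sum_kE\Big[Y_k^{q-1}Z^2\,\frac{1\{X_k\notin A,\ X_k'\in A\}}{b_k+1}\Big].$$

Exchange $X_k$ and $X_k'$ in the $k$th term. This replaces $Z$ by $Z+\delta_kZ$ and the event by $\{X_k\in A,\ X_k'\notin A\}$. Now $Y_k\le2Y$ and $\sum_k1_A(X_k)/(b_k+1)\le1$, so

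$$E[Y^qZ^2]\le5E[Y^{q-1}Z^2]+2\sum_kE[Y_k^{q-1}(\delta_kZ)^2].$$

For $q=1$, apply (A.4). For $q=2$, apply the case $q=1$ to $Z$, and to each $\delta_kZ$ as a function of the other $n-1$ variables. Then use (A.4). ∎

### A.3 A General Normal Approximation

We use the following case of Theorem 4.1 of Zhang (2022). Let $(X,X^*)$ be an exchangeable pair, and let $W=W(X)$ have mean zero and variance one. Let $D$ be an antisymmetric function of the pair with $E[D\mid X]=\rho W$, $\rho>0$. With $W^*=W(X^*)$,

$$d(W)\le E\Big|1-\frac{E[D(W-W^*)\mid X]}{2\rho}\Big|+\frac1\rho\,E\Big|E\big[\,|D|(W-W^*)\mid X\big]\Big|. \tag{A.8}$$

**Proposition 1.** *Let $Q=\sum_rr^2v_r$. Then*

$$d(W)\le C\,\frac{(NE\xi^4+Q)^{1/2}}V .$$

*This remains true if a bounded centered sum $\sum_i\zeta(X_i)$ is added to $F$, with $\xi,V,Q,W$ redefined accordingly.*

*Proof.* The added sum does not affect (A.5), so we treat both cases together.

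*Step 1: the pair.* Put $G=\sum_rF_r/r$. Let $\partial_j$ be the difference obtained by replacing $X_j$ with a further independent copy $X_j''$. Let $E''$ average over these copies.

Form $X^*$ by resampling one uniformly chosen coordinate, and take $D=(G(X)-G(X^*))/\sqrt V$. Then $\rho=1/N$. For $\theta(t)=t$ and $\theta(t)=|t|$, define

$$U=\sum_jE''[\theta(\partial_jG)\,\partial_jF].$$

In the first case $EU=2V$. In the second, $EU=0$ by exchangeability. By (A.8), it suffices to prove that in both cases

$$\operatorname{Var}U\le C(NE\xi^4+Q). \tag{A.9}$$

*Step 2: differences of $G$.* Let $T_u$ be the averaging operator that keeps each coordinate with probability $u$ and resamples it otherwise. It multiplies $F_r$ by $u^r$, so $G=\int_0^1T_uF\,du/u$. Consequently

$$\partial_jG=\int_0^1T_u\partial_jF\,du,\qquad \delta_k\partial_jG=\int_0^1u\,T_u\delta_k\partial_jF\,du, \tag{A.10}$$

where $T_u$ now acts only on the undifferenced coordinates.

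After resampling, a count $n=n_A^{jk}$ becomes a sum of independent Bernoulli variables with mean $un+(1-u)(N-2)p_A$. So (A.5) holds for $G$, with $\Delta^2f(n)$ replaced by a coefficient whose absolute value is at most

$$C\int_0^1\frac{u\,du}{u(n+1)+(1-u)\lambda_A}\le C\min\Big\{\frac1{n+1},\ \frac1{\sqrt{(n+1)\lambda_A}}\Big\}.$$

Here we used (A.1), (A.2), and the arithmetic–geometric mean inequality.

Put $Y_A=\lambda_A/(n_A+1)$. Since $n_A-2\le n\le n_A$, the coefficients in (A.5) are bounded by

$$\frac C{n_A+1}\ \text{ for }F,\qquad \frac C{(n_A+1)\sqrt{1+Y_A}}\ \text{ for }G. \tag{A.11}$$

*Step 3: fourth moments.* Let $R=F-F_1$ and $I_{A,j}=1_A(X_j)+1_A(X_j'')$. Condition on $(X_1,X_1'')$, and put $Z=\partial_1R$, which has conditional mean zero. By (A.5), (A.11), and Cauchy–Schwarz,

$$\Gamma:=\sum_{k\ge2}E[(\delta_kZ)^2\mid X]\le C\sum_A|c_A|I_{A,1}\frac{n_A+\lambda_A}{(n_A+1)^2}\le C\sum_A|c_A|I_{A,1}(1+Y_A).$$

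Efron–Stein and (A.2) give, for all values of the conditioning variables,

$$E[(\partial_1R)^2\mid X_1,X_1'']\le C. \tag{A.12}$$

Still conditionally, Efron–Stein, exchangeability, and Lemma 1 give

$$\operatorname{Var}(Z^2)\le\sum_kE\big[(\delta_kZ)^2\big(Z^2+(Z+\delta_kZ)^2\big)\big]=2E[Z^2\Gamma]\le C\|Z\|_{(1)}^2 .$$

Lemma 1 applies because $Y_A$ is at most twice the corresponding ratio for $X_2,\dots,X_N$. With (A.12), we get $EZ^4\le C\|Z\|_{(1)}^2$.

Now remove the conditioning and use (A.4). Since $\partial_1F=\xi(X_1'')-\xi(X_1)+Z$, and $E(\partial_1G)^4\le E(\partial_1F)^4$ by (A.10),

$$NE[(\partial_1G)^2(\partial_1F)^2]\le C(NE\xi^4+Q). \tag{A.13}$$

*Step 4: the variance of $U$.* We have $\operatorname{Var}U\le\frac N2E(\delta_NU)^2$. The summand $j=N$ of $U$ is controlled by (A.13).

For $j<N$, use $|\theta(a')b'-\theta(a)b|\le|a||b'-b|+|b'||a'-a|$, and exchange $X_N$ and $X_N'$ in the second resulting sum. It then remains to show $NET^2\le CQ$, where

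$$T=\sum_{j<N}E''\big[\,|\partial_jZ|\,|\delta_N\partial_j\tilde Z|\,\big]$$

and $(Z,\tilde Z)$ is either $(G,F)$ or $(F,G)$. Set $q=2$ in the first case and $q=1$ in the second.

Apply (A.11), and then Cauchy–Schwarz, first in $A$ and then in $(j,X_j'')$. Since $\sum_jE''I_{A,j}=n_A+\lambda_A$,

$$T^2\le C\sum_A|c_A|\big(1_A(X_N)+1_A(X_N')\big)\,(1+Y_A)^{q-2}\,\frac{n_A+\lambda_A}{(n_A+1)^2}\sum_{j\le N}E''[I_{A,j}(\partial_jZ)^2].$$

Everything after the factor $1_A(X_N)+1_A(X_N')$ is a symmetric function of $X_1,\dots,X_N$. In expectation, $N$ times that factor may therefore be replaced by $n_A+\lambda_A$. By symmetry and Lemma 1,

$$NET^2\le CN\sum_A|c_A|\,E[I_{A,1}(1+Y_A)^q(\partial_1Z)^2]\le CN\,E\|\partial_1Z\|_{(q)}^2 .$$

By (A.4), $NE\|\partial_1Z\|_{(q)}^2$ equals $2\sum_rrv_r$ in the first case and $2Q$ in the second. This proves (A.9). ∎

### A.4 Bounded Cancellation

In this section, constants may depend on $K$ and on an integer $t\ge2$.

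Let $w(s)=1/((1-s)\log^2(1-s))$. This weight is of order $s^{-2}$ on $(0,\frac12]$ and is integrable on $[\frac12,1)$. For smooth $\chi$ with $\chi(0)=\chi'(0)=0$, define

$$\nu_{MLE}(\chi)=\int_0^1\chi w\,ds,\qquad \nu_{MM}(\chi)=\nu_{MLE}(\chi)+\tfrac12\chi(1),\qquad \nu_{JK}(\chi)=\int_0^1s\chi'w\,ds .$$

Substituting $s=1-e^{-y}$ in $j\log j=\int_0^\infty(e^{-jy}-1+j(1-e^{-y}))y^{-2}dy$ gives

$$j\log j=\int_0^1\big((1-s)^j-1+js\big)\,w\,ds. \tag{A.14}$$

Applying $s\,\partial_s$ to $(1-s)^j$ gives $j$ times its backward difference in $j$. Hence, for all three estimators and $r\ge2$,

$$\Delta^rf(j)=(-1)^r\nu\big(s^r(1-s)^j\big),\qquad g_r(\lambda)=(-1)^r\nu(s^re^{-\lambda s}).$$

The functional $\nu_{JK}$ is not positive, but a fixed factor repairs this. There is a polynomial $\pi$ of degree at most two such that

$$\nu(\pi\chi)=\int_0^1\chi\,\omega\,ds,\qquad \omega\ge0,\qquad \omega(s)\ge cs^{-2}\ \text{ on }(0,\tfrac12]. \tag{A.15}$$

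For MLE and MM, take $\pi=1-s$. For JK, note that

$$-(1-s)(sw)'=w\Big(\frac{2s}{|\log(1-s)|}-1\Big).$$

The right side changes sign exactly once, from positive to negative, at some $s_0>\frac12$. Take $\pi=(1-s)(s_0-s)$ and integrate by parts. Both boundary terms vanish.

**Lemma 2.** *Let $\lambda,\mu_1,\dots,\mu_K\ge0$, let $b_1,\dots,b_K$ be real, and put $a_r=\sum_kb_k\,g_{t+r}(\lambda+\mu_k)$. Then*

$$\sum_{r\ge0}\frac{\lambda^ra_r^2}{r!}\le C\sum_{r\le K+1}\frac{\lambda^ra_r^2}{r!}.$$

*Proof.* Put

$$h(s)=\sum_kb_ke^{-\mu_ks},\qquad L=1+\lambda,\qquad a_*=\max_{r\le K+1}L^r|a_r| .$$

Then $a_r=\pm\nu(s^{t+r}e^{-\lambda s}h)$. We may assume $h\not\equiv0$. We first bound $h$ in terms of $a_*$, and then bound the high-order terms in terms of $h$.

*Step 1: an integral bound.* By Rolle's theorem, $h$ changes sign at no more than $K-1$ points $s_j\in(0,1)$. Let

$$q(s)=\prod_j\frac{s-s_j}{\max(s_j,1/L)} .$$

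Then $qh$ has constant sign on $(0,1)$. The polynomial $\pi q$ has degree at most $K+1$, and its coefficient of $s^r$ is at most $CL^r$ in absolute value. By (A.15),

$$\int_0^1s^te^{-\lambda s}|qh|\,\omega\,ds=\big|\nu(\pi q\,s^te^{-\lambda s}h)\big|\le Ca_* . \tag{A.16}$$

*Step 2: values on a grid.* Let $0<\eta\le1/((2K+4)L)$. Call $y\in[\eta,2\eta]$ good if each point $y+i\eta$, $0\le i<K$, is at distance at least $\eta/(4K^2)$ from every $s_j$. The good set has measure at least $\eta/2$.

These grid points lie in $[\eta,(K+1)\eta]$, and hence below $1/(2L)$. For good $y$, they satisfy $|q|\ge c(L\eta)^{K-1}$ and $s^te^{-\lambda s}\omega\ge c\eta^{t-2}$. Averaging over good $y$ and using (A.16), we find one $y$ with

$$\max_{0\le i<K}|h(y+i\eta)|\le Ca_*\,\eta^{1-t}(L\eta)^{1-K}. \tag{A.17}$$

*Step 3: extrapolation.* Write $h(y+x\eta)=\sum_k\tilde b_kz_k^x$, where $z_k=e^{-\mu_k\eta}\in(0,1]$.

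For $x\ge K$, interpolate $z\mapsto z^x$ at $z_1,\dots,z_K$ by a polynomial $\sum_{i<K}\alpha_iz^i$, counting repeated nodes with multiplicity. The derivatives of $z^x$ up to order $K-1$ are bounded by $x^{K-1}$ on $(0,1]$. Newton's formula therefore gives $|\alpha_i|\le Cx^{K-1}$. Moreover,

$$h(y+x\eta)=\sum_{i<K}\alpha_i\,h(y+i\eta).$$

The same argument, applied to $z^x\log z$, bounds $\eta h'(y+x\eta)$.

Given $s\in(0,1]$, take $\eta=\min(s,1/L)/(2K+4)$ and $x=(s-y)/\eta$, so that $K\le x\le s/\eta$. With (A.17), we obtain

$$|h(s)|+s|h'(s)|\le Ca_*\,s^{1-t}(Ls)^{1-K}(1+Ls)^{t+2K}. \tag{A.18}$$

*Step 4: the tail.* Let $n\sim\mathrm{Poi}(\lambda)$ and $z(n)=\nu(\chi_n)$, where $\chi_n(s)=s^{t+K+2}(1-s)^nh(s)$. Then $E\Delta^jz(n)=\pm a_{K+2+j}$. Parseval's identity for Charlier polynomials gives

$$\sum_{r\ge K+2}\frac{\lambda^ra_r^2}{r!}\le\lambda^{K+2}\sum_{j\ge0}\frac{\lambda^ja_{K+2+j}^2}{j!}=\lambda^{K+2}Ez(n)^2 .$$

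Direct computation shows that the $L^2$ norms of $(1-s)^n$ and $n(1-s)^{n-1}$ are at most $e^{-\lambda s/2}$ and $2Le^{-\lambda s/2}$, respectively. So (A.18) yields

$$\big\|\,|\chi_n(s)|+s|\chi_n'(s)|\,\big\|_{L^2}\le Ca_*L^{-K-2}\,s\,(Ls)^3(1+Ls)^{t+2K+1}e^{-Ls/2}.$$

Now $|\nu(\chi)|\le\int_0^1(|\chi|+s|\chi'|)w\,ds+|\chi(1)|$. On $(0,\frac12]$ we have $s\,w\,ds\le C\,ds/s$, and on $[\frac12,1)$ the weight is integrable. Minkowski's inequality therefore gives $\|z(n)\|_{L^2}\le Ca_*L^{-K-2}$.

Since $\lambda/L^2\le1$, the tail is at most

$$C(\lambda/L^2)^{K+2}a_*^2\le C\max_{r\le K+1}\lambda^ra_r^2 .\qquad∎$$

Now consider a Poisson process with finite intensity $\Lambda$, and let $D_x$ be the change caused by adding the point $x$. For a function $Z$ of the process, put

$$[Z]_r=\frac1{r!}\int(E\,D_{x_1}\cdots D_{x_r}Z)^2\,d\Lambda^r .$$

Every square-integrable $Z$ satisfies $EZ^2=\sum_{r\ge0}[Z]_r$ (Last & Penrose, 2011). Also, by definition, $\int[D_xZ]_r\,d\Lambda(x)=(r+1)[Z]_{r+1}$.

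**Lemma 3.** *For any sets $A_1,\dots,A_K$ with Poisson counts $n_{A_k}$, and any real $b_k$, the variable $Z=\sum_kb_k\Delta^tf(n_{A_k})$ satisfies*

$$EZ^2\le C\sum_{r\le K+1}[Z]_r .$$

*Proof.* We use induction on $K$, for all $t\ge2$ at once. The case $K=0$ is trivial.

Let $A_0=\bigcap_kA_k$, $\lambda=\Lambda(A_0)$, and $\mu_k=\Lambda(A_k\setminus A_0)$. Split the integral defining $[Z]_r$ according to whether all the points lie in $A_0$. With $a_r$ as in Lemma 2, this gives

$$EZ^2\le\sum_r\frac{\lambda^ra_r^2}{r!}+\int_{x\notin A_0}E(D_xZ)^2\,d\Lambda(x).$$

Lemma 2 bounds the first sum as required, because $\lambda^ra_r^2/r!\le[Z]_r$.

For $x\notin A_0$, the variable $D_xZ=\sum_{k:\,x\in A_k}b_k\Delta^{t+1}f(n_{A_k})$ has at most $K-1$ terms. By induction, $E(D_xZ)^2\le C\sum_{r\le K}[D_xZ]_r$. Integrating over $x$ completes the proof. ∎

## Appendix B: Proofs

### B.1 Berry–Esseen Bound (Theorem 1)

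Define the seminorm $|Z|_*^2=\sum_{r\ge2}2^rEZ_r^2$. For $s\in[0,1]$ and $p=p_A$, write

$$(1-s)^{n_A}=\prod_i\big(1-sp-s(1_A(X_i)-p)\big).$$

Set $a=(1-sp)^2$ and $b=2s^2p(1-p)$, so that $a+b\le1$. Then

$$|(1-s)^{n_A}|_*^2=\sum_{r\ge2}\binom Nrb^ra^{N-r}\le\binom N2b^2\le2\lambda_A^2s^4 .$$

By (A.14), $|n_A\log n_A|_*\le C\lambda_A$. Summing over cells gives $|N\hat H_{MLE}|_*\le CN$. The case $s=1$ gives the same bound for MM.

For JK, let $\hat H_{MLE,-i}$ omit the $i$th sample. The identity

$$N\hat H_{JK}=N\cdot N\hat H_{MLE}-\sum_i(N-1)\hat H_{MLE,-i}$$

gives the bound $CN^2$. So $|F|_*\le CN^2$ in every case.

Split the sum defining $Q$ at $r=10\log N$, and use $r\le N$:

$$Q\le100V\log^2N+CN^6\,2^{-10\log N}\le100V\log^2N+C .$$

Also $NE\xi^4\le CV\log^2N$. Proposition 1 proves the bound when $V\ge1$, and the bound is trivial when $V<1$.

For sharpness, take two bins with probabilities $\mu/N$ and $1-\mu/N$. By (A.3), $V\ge v_1\ge c\mu\log^2N$ for large $N$. Efron–Stein gives $V\le C\mu\log^2N$.

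The estimate is a function of one binomial count with variance at most $\mu$. By Chebyshev's inequality, that count has an atom of mass at least $c/\sqrt\mu$. Hence $d(W)\ge c/\sqrt\mu\ge c\log N/\sqrt V$, after adjusting $c$. ∎

### B.2 Variance (Theorem 3)

Constants here may depend on $K$.

*Upper bound.* By (A.6), it suffices to show $N^2E\kappa^2\le C(M+1)$.

Call a cell large if $p_A>1/(2K)$. Each partition has fewer than $2K$ large cells. By (A.7), their part of $\kappa$ contributes $O(1)$, for either multinomial or Poisson counts.

Given $(x,z)$, the remaining part depends only on the samples in the union $S$ of the small cells containing $x$. We have $P(S)\le\frac12$. A sample of size $N-2$ is a Poisson process of intensity $\Lambda=NP$, conditioned to have $N-2$ points. Its restriction to $S$ therefore has density at most

$$\frac{\max_jP\big(\mathrm{Poi}(N(1-P(S)))=j\big)}{P\big(\mathrm{Poi}(N)=N-2\big)}\le C$$

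relative to the Poisson law on $S$. Restoring the large cells, we get

$$N^2E\kappa^2\le C+C\iint E_{\mathrm{Poi}}\,\kappa(x,z)^2\,d\Lambda(x)\,d\Lambda(z).$$

For each $(x,z)$, Lemma 3 applies to $\kappa(x,z)$ with $t=2$. Finally,

$$\iint[\kappa(x,z)]_r\,d\Lambda(x)\,d\Lambda(z)=(r+2)(r+1)\,u_{r+2}.$$

Summing over $r\le K+1$ gives the upper bound.

*Lower bound.* Fix $2\le r\le K+3$. Cauchy–Schwarz gives $u_r\le C\sum_A|c_A|\lambda_A^rg_r(\lambda_A)^2\le CN$. So we may assume $N\ge2K+6$.

Put $\alpha_A(n)=E\Delta^rf(\mathrm{Bin}(n,p_A))$ and $\alpha_A=\alpha_A(N-r)$. Define three functions in $L^2(P^r)$:

$$\tilde k=\sum_Ac_A\alpha_A\prod_{i\le r}(1_A(x_i)-p_A),\qquad k=\sum_Ac_A\alpha_A\prod_{i\le r}1_A(x_i),$$

$$k^\circ=\sum_Ac_A\,g_r(\lambda_A)\prod_{i\le r}1_A(x_i).$$

Then $v_r=\binom Nr\|\tilde k\|^2$ and $r!\,u_r=N^r\|k^\circ\|^2$.

The function $\tilde k$ is obtained by centering $k$ in each coordinate. Also $|\alpha_A|\le C(1+\lambda_A)^{1-r}$. Hence

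$$N^r\|k-\tilde k\|^2\le rN^r\|E_{x_1}k\|^2\le r\sum_A|c_A|\,p_A\lambda_A^r\alpha_A^2\le C .$$

Next, $g_r(\lambda_A)=E\alpha_A(\mathrm{Poi}(N))$, and

$$|\alpha_A(n+1)-\alpha_A(n)|=p_A\big|E\Delta^{r+1}f(\mathrm{Bin}(n,p_A))\big|\le Cp_A(1+np_A)^{-r}.$$

We have $E|\mathrm{Poi}(N)-N+r|\le C\sqrt N$ and $P(\mathrm{Poi}(N)<N/2)\le e^{-cN}$. It follows that

$$|\alpha_A-g_r(\lambda_A)|\le C\sqrt N\,p_A(1+\lambda_A)^{-r},$$

and therefore

$$N^r\|k-k^\circ\|^2\le C\sum_A|c_A|\,p_A\lambda_A^{r+1}(1+\lambda_A)^{-2r}\le C .$$

Thus $v_r\ge cu_r-C$. Sum over $2\le r\le K+3$. ∎

### B.3 Lindeberg–Feller Theorem (Theorem 2 and Corollary 1)

Part (a) follows from Proposition 1 and $Q\le C_K(V+1)$. It is trivial when $V<1$.

*Sufficiency in (b).* Choose $\epsilon_N\to0$ so slowly that (4.1) still holds with $\epsilon=\epsilon_N$. Let $\zeta$ be the centered version of $\xi\,1\{|\xi|>\epsilon_N\sqrt V\}$. Then $\sum_i\zeta(X_i)$ has variance $o(V)$.

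The statistic $F-\sum_i\zeta(X_i)$ has variance $(1+o(1))V$, and its linear kernel is bounded by $2\epsilon_N\sqrt V$. Its higher-order terms are those of $F$. By Proposition 1 and Theorem 3, its standardized version is within $O(\epsilon_N+V^{-1/2})$ of the normal law. Hence $W$ is asymptotically standard normal.

*Necessity in (b).* Suppose $W$ is asymptotically standard normal. Since $V\le CN\log^2N$, we have $N\to\infty$. Fix $\epsilon>0$, and put

$$B=\{|\xi|>\epsilon\sqrt V\},\qquad b=P(B),\qquad S=\sum_i\xi(X_i)1_B(X_i).$$

Then $Nb\le\epsilon^{-2}$ and $ES^2\le(1+\epsilon^{-2})V$. For large $N$, $(1-b)^N\ge e^{-2/\epsilon^2}$.

Form $\tilde X$ by replacing each sample that falls in $B$ with a fresh draw from $P(\cdot\mid B^c)$. Then $\tilde X$ is i.i.d. with that law and is independent of $S$. With $R=F-F_1$,

$$F(X)-F(\tilde X)-S=-\sum_i1_B(X_i)\,\xi(\tilde X_i)+R(X)-R(\tilde X).$$

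The first term on the right has mean absolute value at most $C_\epsilon\sqrt{V/N}$.

For the second, make the replacements one coordinate at a time. At step $i$, the other coordinates are independent of $(X_i,\tilde X_i)$. Their joint density relative to $P^{N-1}$ is at most $(1-b)^{-N}$. So (A.12) gives

$$E|R(X)-R(\tilde X)|\le CNb\,(1-b)^{-N}\le C_\epsilon .$$

It follows that

$$W=F(\tilde X)/\sqrt V+S/\sqrt V+o_P(1),$$

where the first two terms are independent and tight.

By Cramér's decomposition theorem, every subsequential limit of $S/\sqrt V$ is normal or constant. Each such limit has an atom at zero, because $P(S=0)\ge(1-b)^N$. Hence $S/\sqrt V\to0$ in probability. Since

$$P(|S|>\epsilon\sqrt V)\ge Nb(1-b)^{N-1},$$

we conclude that $Nb\to0$, and so $P(S\ne0)\to0$.

Finally, $W^2$ is uniformly integrable, because $EW^2=1$ and the limit law has variance one. By orthogonality of the Hoeffding terms,

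$$NE[\xi^2;B]=E[FS]\le\big(E[F^2;S\ne0]\big)^{1/2}(ES^2)^{1/2}=o(V).$$

This is (4.1).

*Corollary 1.* For a fixed unit vector $\theta$, apply part (b) with coefficient vector $\Sigma^{-1/2}\theta/\|\Sigma^{-1/2}\theta\|_1$. Then $V=\|\Sigma^{-1/2}\theta\|_1^{-2}\to\infty$. The vector Lindeberg condition is equivalent to the scalar conditions in all fixed directions. The Cramér–Wold device completes the proof. ∎

### B.4 Centering at the True Value (Theorem 4 and Corollary 2)

*Variance.* By (A.6) and (A.7), $V-v_1\le Cm$. Let $\xi^\circ$ be the centered version of $-\sum_Ac_A1_A\log p_A$. By (A.3) and Cauchy–Schwarz, $NE(\xi-\xi^\circ)^2\le Cm$. Hence $|\sqrt V-\sigma\sqrt N|\le C\sqrt m$.

*Bias.* It suffices to treat one partition. Put $\psi_A=E[n_A\log(n_A/\lambda_A)]$. Then $0\le\psi_A\le1$ and $N(H-E\hat H_{MLE})=\sum_A\psi_A$, which settles the MLE.

For $x\ge0$,

$$\big|x\log x-(x-1)-\tfrac12(x-1)^2+\tfrac16(x-1)^3\big|\le C(x-1)^4 .$$

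Take $x=n_A/\lambda_A$ and use the binomial moments when $\lambda_A\ge1$. Together with $0\le\psi_A\le1$, this gives $\psi_A=\frac12(1-p_A)+O(1/(1+\lambda_A))$ for all $\lambda_A$. The bound for MM follows from

$$N(H-E\hat H_{MM})=\sum_A\big[\psi_A-\tfrac12(1-p_A)+\tfrac12P(n_A=0)\big].$$

For JK, $N(\hat H_{JK}-\hat H_{MM})=\sum_Ae(n_A)-e(N)$. By (A.2), its mean is $O(\sum_A1/(1+\lambda_A))$.

*Distances.* Shifting a normal law by $a$ moves it by at most $|a|$ in Kolmogorov distance. Scaling it by $a\in[\frac12,2]$ moves it by at most $C|a-1|$. Both bounds now follow from Theorem 1. The second is trivial unless $\sigma\sqrt N$ exceeds a large multiple of $\sqrt m$.

*Corollary 2.* Every $\lambda_A$ lies in $[c_0N/m,\,N]$, and $N/m\to\infty$. By (A.1) and (A.2), $\lambda_Ag_2(\lambda_A)\to1$ uniformly. The triangle inequality gives

$$\sqrt{2u_2}\ge(|c_1|-o(1))\sqrt m .$$

By Theorems 3 and 4, $V$ is then at least a constant multiple of $m+N\sigma^2$.

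By (A.3), $|\xi|=O(\log m)=o(\sqrt V)$, so Theorem 2 shows that $W$ is asymptotically standard normal. For MM and JK, $\beta=O(m^2/N)$. This is $o(\sqrt V)$ under either of the stated conditions. ∎
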